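# A cube-root law for sliding-window training in online change-point detection

Claude

*Autonomous unpublished manuscript*

## Abstract

When the post-change distribution is unknown, the increment of a CUSUM procedure is often learned from a sliding window. In the neural network CUSUM (NN-CUSUM) of Gong, Lee, Cheng and Xie, all online samples in the training stack are labeled as post-change, and the loss ignores their order. Just after a change, most of these labels are wrong. We ask how much delay this must cost. Existing bounds charge the whole window length $w$, which gives an excess delay of order $(\log \mathrm{ARL})^{1/2}$ in parametric models, where ARL is the average run length. We show that a standardized linear loss reduces the charge to $\sqrt w$ and the excess delay to $(\log \mathrm{ARL})^{1/3}$. For windows $w\le \log\mathrm{ARL}/(\log\log\mathrm{ARL})^2$, we prove a matching lower bound for every bounded increment computed from the newest observation and an unordered stack, whatever the architecture and loss. The full charge $w$ is unavoidable if the increment is averaged over a long testing stack, or if the model contains diluted copies of a change. The second obstruction disappears when the stack stores consecutive pairs of samples. We also obtain sharp rates for Hölder densities.

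## 1 Introduction

A sequential detector should raise an alarm soon after the distribution of a data stream shifts, and seldom before. When both distributions are known, CUSUM does this optimally. At average run length (ARL) $e^A$, its expected detection delay (EDD) is $A/I+O(1)$, where $I$ is the Kullback–Leibler (KL) divergence. When the post-change distribution is unknown, a convenient substitute is to fit one model to the last $w$ observations and feed its output to the CUSUM recursion.

Several procedures follow this design. The window-limited CUSUM (WL-CUSUM) of Xie, Moustakides and Xie [2] uses a parametric estimate. Their bound exceeds $A/I$ by order $\sqrt A$, at a window of order $\sqrt A$; see also [3]. Liang and Veeravalli [4] use a density estimate with KL risk $w^{-\beta}$ and obtain an excess of order $A^{1/(1+\beta)}$. Gong et al. [1] use a neural network, and their EDD bound for overlapping windows has an additive term $w$. All of these are upper bounds that write off the first $w$ steps after the change.

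NN-CUSUM turns those steps into a question about supervised learning. It gives the label 1 to every online sample in its training stack and offers a choice of logistic, quadratic and linear losses. Until the stack has been refreshed, it is therefore learning from wrong labels. *Over all architectures and losses, how much delay must these labels cost?*

In this paper, we show that the cost is $\sqrt w$ when the change can be identified from a diluted sample, and $w$ when the model contains diluted copies of a change. The smaller cost is attained by a standardized form of the linear loss, which [1] adopts for ease of analysis. It lowers the parametric excess from $A^{1/2}$ to $A^{1/3}$, and the nonparametric excess from $A^{1/(1+\beta)}$ to $A^{1/(1+2\beta)}$ for $\beta>1/2$. Our lower bounds use the true ARL and do not require the increment to be a log-likelihood ratio. We are not aware of earlier lower bounds specific to this class of procedures.

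Procedures that use arrival times lie outside the class. They scan over change-points [5], keep an estimate for each starting time [6], or mix over window lengths [7]. Some reach an excess of $O(\log A)$ in one-parameter families [6], so our results measure what is lost by fitting a single unordered window. We borrow three ideas: the robustness of linear losses to label noise [8], the identification of mixtures from grouped samples [9], and the change-of-measure approach to delay bounds [5].

## 2 Preliminaries

We observe independent $x_t$, $t>-w$, with a known density $f_0$ for $t\le k$ and an unknown density $f\in\mathcal F$ for $t>k$. Here $k\ge0$, so the stack is initially filled with pre-change data. Write $\mathbb P_{k,f}$ for this law, $\mathbb P_f=\mathbb P_{0,f}$, and $\mathbb P_0$ for the law with no change.

Let $L_f=f/f_0$ and $I_f=\mathrm{KL}(f\|f_0)$, and let $\|\cdot\|$ be the norm of $L^2(f_0)$. We assume that $\mathcal F$ has at least two members and that
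$$|\log L_f|\le B,\qquad I_f\ge 1/B\qquad (f\in\mathcal F). \tag{1}$$

A *stack CUSUM* is a procedure
$$\eta_t=g(x_t;\,x_{t-1},\dots,x_{t-w}),\qquad S_t=(S_{t-1}+\eta_t)^+,\qquad \tau=\inf\{t:S_t>b\},$$
where $S_0=0$ and $g$ is measurable and symmetric in its last $w$ arguments. Any drift correction is included in $g$. Fix $M\ge 2B$. The procedure is *admissible* if
$$\mathbb E_0\tau\ge e^A,\qquad |g|\le Mb/A .$$
For a threshold of order $A$, the second condition corresponds to the bounded test function assumed in [1].

We use Pollak's conditional delay [10] and measure the *excess delay* in units of information:
$$\Delta(\tau)=\sup_{f\in\mathcal F}\ \sup_{k\ge0}\ \big\{I_f\,\mathbb E_{k,f}[\tau-k\mid\tau>k]-A\big\}.$$

An observation may be a whole stride of data together with reference samples and random seeds. Thus NN-CUSUM is a stack CUSUM when its network is retrained on each shuffled stack. Constants $c,C,A_0,w_0$ depend only on $f_0$, $\mathcal F$, $B$ and $M$.

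## 3 CUSUM with a standardized linear loss

### 3.1 Training

Standardize each likelihood ratio to have mean zero and variance one under $f_0$, and fit
$$u_f=\frac{L_f-1}{\|L_f-1\|},\qquad \hat f_t\in\arg\max_{f\in\mathcal F}\sum_{i=t-w}^{t-1}u_f(x_i). \tag{2}$$
This minimizes the linear (MMD) loss of [1] for the output $u_f$, with the reference average replaced by its expectation. The maximizer is chosen measurably from the unordered stack.

We use two conditions.

**(S) Separation.** $\|L_f-L_{f'}\|\le C\|u_f-u_{f'}\|$ for all $f,f'\in\mathcal F$.

**(E) Entropy.** The set $\{L_f\}$ is closed in the supremum norm. There are $0\le p\le p'<2$ such that, for $0<\varepsilon\le\delta\le 2e^B$, each subset of $\|\cdot\|$-diameter at most $\delta$ is covered by $\exp\{C\delta^{-p}(\delta/\varepsilon)^{p'}\}$ supremum-norm balls of radius $\varepsilon$.

Set $\beta=2/(2+p)\in(1/2,1]$. Regular parametric models have $\beta=1$.

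### 3.2 Testing

The fitted model scores only the newest observation:
$$\eta_t=\log L_{\hat f_t}(x_t),\qquad b=A. \tag{3}$$
That observation then joins the training stack.

### 3.3 Storing pairs

Condition (S) fails if $L_{f'}-1$ is a positive multiple of $L_f-1$ for some $f'\neq f$. This can be repaired by treating two consecutive samples as one observation.

**Lemma 3.1 (Pairs are always separated).** *The class $\{f\otimes f:f\in\mathcal F\}$, with pre-change density $f_0\otimes f_0$, satisfies (S). It satisfies (1) with $2B$, and it inherits (E) from $\mathcal F$.*

## 4 Theoretical analysis

All proofs are in Appendix A.

### 4.1 Effect of wrong labels on training

Suppose that $j$ of the $w$ stored observations are post-change. The unrestricted population minimizer of the logistic loss is $\log\{1+(j/w)(L_f-1)\}$, which is far from $\log L_f$ until $j$ is close to $w$. The expected objective in (2) is merely multiplied by $j/w$, so its maximizer does not move. Training succeeds once the signal $j$ exceeds the noise $\sqrt w$.

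**Lemma 4.1 (Guarantee on a mislabeled stack).** *Assume (S) and (E). If $j\ge1$ of the $w$ independent observations in the stack come from $f$ and the rest from $f_0$, then*
$$\mathbb E\,\mathrm{KL}(f\|\hat f_t)\le C\min\{1,(w/j^2)^\beta\}.$$

### 4.2 EDD and ARL performance

**Theorem 4.2 (Upper bound).** *Assume (S) and (E). For $A\ge A_0$ and $w_0\le w\le A$, the procedure (2)–(3) is admissible and*
$$\Delta(\tau)\le C\big(Aw^{-\beta}+\sqrt w\big).$$

*Remark 4.1.* Without (S), replace (2) by least squares, which maximizes $\sum_i\{L_f(x_i)-\|L_f\|^2/2\}$. The proof of Lemma 4.1 with $j=w$ gives risk $Cw^{-\beta}$ on a fully post-change stack. The proof of Theorem 4.2 then gives the familiar bound $C(Aw^{-\beta}+w)$.

*Remark 4.2.* If the change falls inside a pair, that pair alters the training objective and one increment by $O(1)$. Both proofs absorb this.

### 4.3 Lower bounds

Call a finitely supported prior $\pi$ on $\mathcal F$ *local* if $\mathrm{KL}(\cdot\|f_0)$ varies by at most $w^{-1/2}$ on the convex hull of its support. Define
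$$J_w=\sup_{\pi\text{ local}}\ \inf_{\hat f}\ \mathbb E\,\mathrm{KL}\big(f\,\|\,\hat f(x_1,\dots,x_w)\big),$$
where $f\sim\pi$, the $x_i$ are i.i.d. from $f$, and $\hat f$ is any density estimator.

**Theorem 4.3 (Lower bound for every loss).** *For $A\ge A_0$ and $1\le w\le A/\log^2A$, every admissible stack CUSUM satisfies*
$$\Delta(\tau)\ge c\big(AJ_w+\sqrt w\big)-C\log A .$$

The proof rearranges post-change data into a stream that is much more likely under $f_0$ but drives $S_t$ almost as high. A procedure that is too fast would therefore raise too many false alarms.

**Theorem 4.4 (When the whole window is lost).** *In Theorem 4.3, $\sqrt w$ can be replaced by $w$ under either condition:*

*(a) Diluted changes. For some $f_1$ and $a>0$, the class $\mathcal F$ contains $f_m=f_0+m(f_1-f_0)$ for all $|m-1|\le a$.*

*(b) Long testing stack. Each observation has a training part and a testing part. They are independent under $f_0$ and under some $f\in\mathcal F$ that changes the law of the testing part. Altering the testing part of any one argument changes $g$ by at most $Mb/(Aw)$.*

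Condition (b) describes NN-CUSUM, which averages a bounded test function over its testing stack. Hence an excess of order $w$, as in the bound of [1], is unavoidable for that architecture under every loss.

## 5 Examples and optimal window size

We consider three classes.

1. *Continuous features.* Here $L_\theta=\exp\{\theta^\top\phi(x)-\psi(\theta)\}$, with $\theta$ in a closed ball not containing $0$. The feature vector $\phi(x)$ is bounded and has a Lebesgue density under $f_0$.
2. *Finite alphabet.* This is the same family, with $\phi$ the indicators of all symbols but one and $f_0$ positive.
3. *Hölder densities.* Here $f_0$ is uniform on $[0,1]^d$, and $\mathcal F$ consists of the densities satisfying (1) in a closed Hölder ball of smoothness $s>d/2$. We assume that some member $f_*$ meets all these constraints strictly and is constant on a subcube. Then $\beta=2s/(2s+d)$.

**Corollary 5.1 (Sharp rates).** *For $A\ge A_0$ and $w_0\le w\le A/\log^2A$, the smallest excess delay of an admissible stack CUSUM has the order shown below. The last two columns optimize over this range.*

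| Class | Stack stores | Excess at window $w$ | Best $w$ | Best excess |
|---|---|---|---|---|
| Continuous features | samples | $A/w+\sqrt w$ | $A^{2/3}$ | $A^{1/3}$ |
| Finite alphabet | samples | $A/w+w$ | $A^{1/2}$ | $A^{1/2}$ |
| Finite alphabet | pairs | $A/w+\sqrt w$ | $A^{2/3}$ | $A^{1/3}$ |
| Hölder | samples | $Aw^{-\beta}+w$ | $A^{1/(1+\beta)}$ | $A^{1/(1+\beta)}$ |
| Hölder | pairs | $Aw^{-\beta}+\sqrt w$ | $A^{2/(1+2\beta)}$ | $A^{1/(1+2\beta)}$ |

The second and fourth rows show that the rates of [2] and [4] are sharp for these classes when single samples are stored. The other rows improve on those rates.

The bounds in [2, 4] use Lorden's criterion, which takes the worst possible pre-change history. The next result shows that the improvement does not come merely from using Pollak's criterion.

**Proposition 5.2 (Maximum likelihood loses the whole window).** *In the first example, use the maximum likelihood estimate in (3), with any threshold giving $\mathbb E_0\tau\ge e^A$. For $A\ge A_0$ and $w\le A/\log^2A$, this procedure has $\Delta(\tau)\ge c(A/w+w)$.*

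## 6 Conclusion

Under the separation condition, the wrong labels in a sliding training stack cost a delay of order $\sqrt w$. This is attained by a standardized linear loss applied without a long testing stack, and separation can always be secured by storing pairs. The best parametric window then has order $(\log\mathrm{ARL})^{2/3}$.

The results assume bounded log-likelihood ratios and a known $f_0$. The upper bound assumes exact maximization in (2) and is not claimed for Lorden's criterion. The lower bounds hold for both criteria, but they do not cover warm-started training or windows longer than $A/\log^2A$.

## Appendix A: Proofs

### A.1 Upper bound

**Proof of Lemma 3.1.** Put $h=L_f-1$. The standardized ratio of a pair is
$$u=(h\otimes1+1\otimes h+h\otimes h)/z,\qquad z^2=2\|h\|^2+\|h\|^4 .$$
Orthogonal projections of $u$ give $u^{(1)}=h/z$ and $u^{(2)}=h\otimes h/z$. We have $h=u^{(1)}\|u^{(2)}\|/\|u^{(1)}\|^2$, and $\|u^{(1)}\|^2=1/(2+\|h\|^2)$ is bounded below. So $h$ is a Lipschitz function of $u$. The map $L\mapsto L\otimes L$ is bi-Lipschitz in $L^2$ and Lipschitz in the supremum norm. This gives (S) and (E), and (1) is immediate. ∎

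**Proof of Lemma 4.1.** We have $\int u_{f'}f_0=0$ and $\int u_{f'}f=\|L_f-1\|\langle u_{f'},u_f\rangle$. Also $\|L_f-1\|^2\ge I_f\ge1/B$. Hence
$$\mathbb E\sum_i(u_{f'}-u_f)(x_i)=-\tfrac j2\|L_f-1\|\,\|u_{f'}-u_f\|^2\le-cj\|L_{f'}-L_f\|^2 .$$
Let $Z_\delta$ be the supremum of the absolute value of the centered sum over $\|L_{f'}-L_f\|\le\delta$.

We use two standard bounds for a uniformly bounded class with $L^2$ radius $O(\delta)$ and bracketing integral $\mathcal J$. For at most $w$ i.i.d. samples, the supremum $Z$ of the absolute centered sums satisfies $\mathbb EZ\le C(\sqrt w\mathcal J+\mathcal J^2/\delta^2)$ [11, Lemma 3.4.2]. By Talagrand's inequality [12], $(\mathbb EZ^4)^{1/4}\le C(\mathbb EZ+\delta\sqrt w+1)$.

The map $L_f\mapsto u_f$ is Lipschitz in both norms, so (E) gives $\mathcal J\le C\delta^{1-p/2}$. Apply the bounds separately to the pre- and post-change samples. For $\delta\ge\delta_j:=(w/j^2)^{1/(2+p)}\ge w^{-1/(2+p)}$, we get $(\mathbb EZ_\delta^4)^{1/4}\le C\sqrt w\,\delta^{1-p/2}$. Therefore
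$$\mathbb P\big(\delta/2<\|L_{\hat f_t}-L_f\|\le\delta\big)\le\mathbb P(Z_\delta\ge cj\delta^2)\le C(\delta_j/\delta)^{4+2p}.$$
Summing over dyadic $\delta$ gives $\mathbb E\|L_{\hat f_t}-L_f\|^2\le C\delta_j^2$. Finally, $\mathrm{KL}(f\|f')\le\min\{2B,\,e^B\|L_f-L_{f'}\|^2\}$. ∎

**Proof of Theorem 4.2.** The ARL argument is standard [2, 6]. Let $W_0=0$ and $W_t=(1+W_{t-1})e^{\eta_t}$. Then $W_t-t$ is a $\mathbb P_0$-martingale and $W_\tau\ge e^A$, so $\mathbb E_0\tau\ge e^A$.

We next show by induction that $\mathbb P_0(\tau=t)\le A^{-2}\,\mathbb P_0(\tau\ge t)$. By (1), $\lambda:=\sup_f\int\sqrt{ff_0}<1$. So a given sum of $i$ consecutive increments exceeds $A$ with probability at most $e^{-A/2}\lambda^i$. If this sum ends at $t$, it is independent of $\{\tau>t-i-w\}$. The induction hypothesis gives
$$\mathbb P_0(\tau=t)\le\mathbb P_0(\tau\ge t)\,e^{-A/2}\sum_{i\ge1}\lambda^i(1-A^{-2})^{-(i+w)},$$
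which proves the claim for large $A$. In particular, $\mathbb P_0(\tau>k-w)\le2\,\mathbb P_0(\tau>k)$.

Let $\mathbb E^*=\mathbb E_{k,f}[\,\cdot\mid\tau>k]$ and $D_t=\mathrm{KL}(f\|\hat f_t)$. For $t>k$, the mean of $\eta_t$ given the past is $I_f-D_t$. Optional stopping gives
$$I_f\,\mathbb E^*(\tau-k)\le A+B+\mathbb E^*\sum_{k<t\le\tau}D_t .$$
For $t\le k+w$, the variable $D_t$ is independent of $\{\tau>k-w\}$, so $\mathbb E^*D_t\le2\,\mathbb E_{k,f}D_t$. By Lemma 4.1 and $2\beta>1$, these terms sum to at most
$$C+C\sum_{j=1}^{w}\min\{1,(w/j^2)^\beta\}\le C\sqrt w .$$
For $t>k+w$, enlarge $\{\tau\ge t\}$ to $\{\tau\ge t-w\}$, which is independent of $D_t$. These terms contribute at most $Cw^{-\beta}\mathbb E^*(\tau-k)$. Thus
$$(I_f-Cw^{-\beta})\,\mathbb E^*(\tau-k)\le A+B+C\sqrt w .$$
Applying this first to a truncation of $\tau$ justifies the rearrangement. The theorem follows. ∎

### A.2 Tools for the lower bounds

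Rescale so that $b=A$ and $|\eta_t|\le M$. Put
$$R=\Delta(\tau)^++\log A,\qquad A'=A-10\log A,\qquad n=\lfloor A/(10B)\rfloor .$$
Since $J_w\le B$, we may assume $R\le c_0A$ for a small constant $c_0$. Let $\mathcal G_t$ be the history up to time $t$. For a given $f$, define
$$\ell_t=\sum_{i=1}^t\log L_f(x_i),\quad T_t=\sum_{i=1}^t\eta_i,\quad \sigma=\inf\{t:\ell_t\ge A'\},$$
and let $\mu_f=\mathbb E_f\eta_{w+1}$ and $\rho_f=\mu_f/I_f$. Primes on $\eta$, $S$ and $\tau$ refer to the procedure run on another stream $x'$.

**Lemma A.1 (Change of measure).** *We have $\mathbb P_0(\tau\le t)\le(t+w)e^{-A}$. If $x'$ has density process $e^{\Lambda_t}$ with respect to $\mathbb P_0$, then*
$$\mathbb P(\tau'\le A^2,\ \Lambda_{\tau'}<A')\le2A^{-8}. \tag{4}$$
*If also $\sigma'=\inf\{t:\Lambda_t\ge A'\}$ satisfies $\mathbb E[\sigma';\sigma'>A^2]\le1/2$, then*
$$\mathbb E[\sigma';\tau'<\sigma']\le1,\qquad \mathbb E(S'_{\sigma'}-A)^+\le2M. \tag{5}$$

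*Proof.* Blocks of $t$ increments separated by gaps of length $w$ are independent under $\mathbb P_0$. Each forces an alarm with probability $\mathbb P_0(\tau\le t)$. Hence $e^A\le(t+w)/\mathbb P_0(\tau\le t)$. Changing measure at $\tau'$ gives (4), and with it the first part of (5). For the second part, $S'_{\sigma'}\le A+M$ on $\{\tau'\ge\sigma'\}$, and $S'_{\sigma'}\le M\sigma'$ always. ∎

The history may include auxiliary labels, drawn by the same conditional law under both measures. Whenever we use (5), its hypothesis follows from Hoeffding's inequality.

**Lemma A.2 (Wald's identity with bounded error).** *There is a constant $\kappa_f=O(w)$ with the following property. Suppose that, given $\mathcal G_m$, the later observations are i.i.d. from $f$. Let $y>B(w+1)$ be $\mathcal G_m$-measurable, and let $\sigma_y$ be the first $t>m$ with $\ell_t-\ell_m\ge y$. Then*
$$\mathbb E[T_{\sigma_y}-T_{m+w}\mid\mathcal G_m]=\rho_fy-\kappa_f+O(1).$$

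*Proof.* Take $m=0$. The indicators of $\{t\le\sigma_y\}$ and $\{\ell_t<y\}$ differ for at most $1+\sum_i\mathbb P_f(\ell_i<0)\le C$ values of $t$ in expectation. Wald's identity therefore gives
$$U(y):=\sum_{i\ge0}\mathbb P_f(\ell_i<y)=y/I_f+O(1)\qquad(y>0).$$
For $t>w$, the variable $\ell_{t-w-1}$ is independent of the observations that determine $\eta_t$. So
$$\sum_{t>w}\mathbb E_f[\eta_t;\ell_t<y]=\mathbb E_f[\eta_{w+1}U(y-\ell_{w+1})].$$
The claim follows with $\kappa_f=\mathbb E_f[\eta_{w+1}\ell_{w+1}]/I_f$. ∎

**Lemma A.3 (A fast procedure stops near $\sigma$).** *For every $f\in\mathcal F$:*

1. *$\Delta(\tau)\ge-C\log A$, and $\mathbb E_f|\tau-\sigma|+\mathbb E_f|S_\sigma-A|\le CR$.*
2. *For $n\le m\le2n$, $\ \mathbb E_f|S_\sigma-S_m-(T_\sigma-T_m)|\le1$.*
3. *For $m\ge0$, $\ \mathbb E_f\sup_{t\ge m}(T_m-T_t)\le Cw$.*
4. *$\rho_f\ge1/2$ and $\rho_f=1+O((w+R)/A)$.*

*Proof.* Wald's identity gives $\mathbb E_f\sigma\ge A'/I_f$, so $I_f\,\mathbb E_f(\tau-\sigma)\le\Delta(\tau)+10\log A$. By (5), $\mathbb E_f(\sigma-\tau)^+\le1$. Since $|S_\sigma-A|\le M|\tau-\sigma|+M$, part 1 follows.

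For $t>w$, the increments in each residue class modulo $w+1$ are i.i.d. Apply Hoeffding's inequality to each class and use $w\le A/\log^2A$. With probability at least $1-A^{-5}$,
$$|T_t-\mu_ft|\le C(t+A)/\sqrt{\log A}\qquad\text{for all }t\le A^2 .$$
As $\sigma=A/I_f+o_P(A)$, this gives $S_\sigma=\rho_f^+A+o_P(A)$. Part 1 forces $\rho_f\ge1/2$ if $c_0$ is small. On the same event, $S_t\ge T_t>0$ for $n\le t\le A^2$. The error in part 2 then vanishes unless $\sigma>A^2$, and it is always at most $2M\sigma$. This proves part 2.

Each residue class is a random walk with bounded steps and drift bounded below, so its expected infimum is at least $-C$. Summing over the classes gives part 3. Parts 1 and 3 and Lemma A.2 give $A+O(R)=\mathbb E_fS_\sigma=\rho_fA'+O(w)$, which completes part 4. ∎

By part 1, it suffices to prove each lower bound with $R$ in place of $\Delta(\tau)$.

Let $G_r(y_1,\dots,y_{w-r})$ be the mean of $g$ when $w-r$ stack entries are fixed and the other $r+1$ arguments are i.i.d. from $f$. Let $v_r$ be the variance of $G_r$ when the $y_i$ are also i.i.d. from $f$.

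**Lemma A.4 (The drift barely depends on the stack).** *For $1\le r\le w$, $\ v_r\le CR/r$.*

*Proof.* The sequence $v_r$ decreases to $v_w=0$, so it suffices to show $V:=\sum_{r=0}^{w}v_r\le CR$. For $t>w$, let $H_t=\mathbb E_f[\eta_t\mid\mathcal G_{t-1}]-\mu_f$. Conditioning on the shared observations and using the symmetry of $g$ gives
$$\mathbb E_f[H_sH_t]=v_{|s-t|}\ge0\qquad(|s-t|\le w).$$

Put $m=2n$ and $H=H_{m+1}$. This variable is bounded, centered and independent of $\mathcal G_{m-w}$. By Lemma A.3, $|\mathbb E_f[HS_\sigma]|\le CR$. Expanding $S_\sigma$ by Lemmas A.2 and A.3 gives
$$\sum_{m-w<t\le m+w}\mathbb E_f[HH_t]+\sum_{m-w<t\le m}\mathbb E_f[H\xi_t]\le CR,$$
where $\xi_t=\eta_t-H_t-\rho_f\log L_f(x_t)$ is a bounded martingale difference.

The first sum is at least $V$. The increment of $\mathbb E_f[H\mid\mathcal G_t]$ at $t=m-r$ has variance $v_r-v_{r+1}$. So the second sum has absolute value at most
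$$C\sum_{r<w}\sqrt{v_r-v_{r+1}}\le C\Big(\sum_{r<w}\frac1{r+1}\Big)^{1/2}\Big(\sum_{r<w}(r+1)(v_r-v_{r+1})\Big)^{1/2}\le C\sqrt{V\log A}.$$
Hence $V\le CR+C\sqrt{V\log A}$, and so $V\le CR$. ∎

**Lemma A.5 (Rearrangement).** *Let $x\sim\mathbb P_f$. Form $x'$ by permuting observations with indices at most $w$, using only their values and independent randomness. Suppose that its density process satisfies $|\Lambda_t|\le Cw$ for $t\le w$, and put $\delta=\Lambda_w(x')-\ell_w(x)$. Then*
$$\mathbb E(S'_n-S_n-\rho_f\delta)^+\le CR .$$

*Proof.* We have $\eta'_t=\eta_t$ for $t>2w$, and $\sigma'$ is the first time after $n$ that $\ell_t\ge A'-\delta$. Up to the error in Lemma A.3(2),
$$S'_{\sigma'}-S_\sigma\ge S'_n-S_n+T_{\sigma'}-T_\sigma .$$
By Lemma A.2, the mean of the right side given both histories up to $n$ is $S'_n-S_n-\rho_f\delta+O(1)$. By (5) and Lemma A.3(1), the positive part of the left side has mean at most $CR$. Apply Jensen's inequality. ∎

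We also use the following consequence of Doob's inequality, applied to each residue class modulo $r+1$. For $j\ge r\ge1$,
$$\mathbb E\max_{i\le j}\Big|\sum_{t=m+1}^{m+i}\big(\eta_t-\mathbb E[\eta_t\mid\mathcal G_{t-r-1}]\big)\Big|\le C\sqrt{rj}. \tag{6}$$

### A.3 Proof of Theorem 4.3

We prove $AJ_w\le C(R+\sqrt w)$ and $R\ge c\sqrt w$. Together these give the theorem.

**Part 1: the cost of finite memory.** Let $\pi$ be a local prior with Bayes risk $J$, and put $\bar I=\mathbb E_\pi I_f$. Draw $f\sim\pi$ and then $x\sim\mathbb P_f$. Build $x'$ in three stages:

- Up to time $n$, generate it in the same way as $x$.
- For $n<t\le2n$, draw $x'_t$ from the Bayes predictive density $q_t$ computed from the last $w$ observations alone.
- At time $2n$, draw a new label $f'$ from the posterior given the last $w$ observations, and continue i.i.d. from $f'$.

The second stage is the classical Markov approximation of order $w$ to the mixture. By induction, any $w+1$ consecutive observations have the same law in the two streams, and $f'\sim\pi$. Hence $\mathbb E\eta'_t=\mathbb E\eta_t$ for all $t$, and $\mathbb ES'_n=\mathbb ES_n$.

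In the second stage, $\Lambda_t$ has increments $\log(q_t/f_0)(x'_t)$ with mean $\bar I-J$. Therefore $\mathbb E\ell_{2n}-\mathbb E\Lambda_{2n}=nJ$.

Put $Q=\mathbb E[S_n+T_{2n+w}-T_n]$. Lemmas A.2 and A.3 give
$$\mathbb ES_\sigma\le Q+\mathbb E[\rho_f(A'-\ell_{2n})-\kappa_f]+C,$$
$$\mathbb ES'_{\sigma'}\ge Q+\mathbb E[\rho_{f'}(A'-\Lambda_{2n})-\kappa_{f'}]-C .$$
Since $\mathbb ES_\sigma\ge A-CR$ and $\mathbb ES'_{\sigma'}\le A+2M$, we obtain
$$\mathbb E[\rho_f(\ell_{2n}-2n\bar I)]-\mathbb E[\rho_{f'}(\Lambda_{2n}-2n\bar I)]\le CR .$$

Because $\pi$ is local, every increment of $\ell$ and $\Lambda$ has conditional mean within $w^{-1/2}$ of $\bar I$. So both centered quantities have mean absolute value at most $2n/\sqrt w+C\sqrt n\le CA/\sqrt w$. By Lemma A.3(4), replacing each $\rho$ by 1 costs at most $C(w+R)/\sqrt w$. Thus $nJ\le C(R+\sqrt w)$.

**Part 2: the cost of ignoring order.** Suppose that $R=o(\sqrt w)$ along a sequence of admissible procedures with $A\to\infty$. Then $\rho_f\to1$. Write $a\ll a'$ for $a/a'\to0$, and take any $j$ with $R\ll j\ll\sqrt w$.

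Fix $f$, an integer $K\ge1$, and a density $\nu$ with $|\log L_\nu|\le B$. Split the indices in $(-Kj,j]$ into $j$ groups, each with one positive and $K$ nonpositive indices. In each group, move one value $y$ to the positive index, choosing it with probability proportional to $L_\nu(y)$. Put the other values in uniformly random order.

The rearranged groups are independent. With $y_0$ at the positive index, each has density
$$L_\nu(y_0)\,\frac{\sum_{i=0}^KL_f(y_i)}{\sum_{i=0}^KL_\nu(y_i)}\in[e^{-3B},e^{3B}] \tag{7}$$
with respect to $f_0^{\otimes(K+1)}$. Let $I^{(K)}$ be the KL divergence of a group from $f_0^{\otimes(K+1)}$, and let $\nu_K$ be the density of $y_0$. By the law of large numbers, $I^{(K)}\to\mathrm{KL}(\nu\|f_0)$ and $\nu_K\to\nu$ in $L^1$ as $K\to\infty$. In Lemma A.5, $\delta/j\to I^{(K)}-I_f$ in mean.

*Step 1: a stack cannot see $O(j)$ foreign observations.* Take $N\ge w/2$ i.i.d. observations and add an independent one whose density relative to theirs is $\lambda\le C$. The unordered collection has relative density $(N+1)^{-1}\sum_i\lambda(y_i)$, which is within $C/\sqrt w$ of 1 in $L^1$.

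By (7), each rearranged observation has a bounded conditional density given the others. We may therefore replace them in the stack, one at a time, by fresh observations from the majority law, $f_0$ or $f$. The total variation cost is $O(Kj/\sqrt w)=o(1)$. This also holds jointly with the observation being scored.

*Step 2: only the first $j$ increments matter.* For $t>j$, we have $\eta'_t=\eta_t$ unless the stack contains only part of the rearranged block. This happens only for $w-Kj<t\le w+j$.

Choose $R\ll r\ll j$. At those times, in either stream, the mean of the increment given $\mathcal G_{t-r-1}$ is $G_r$ evaluated at the older stack entries. By Step 1 and Lemma A.4, it equals $\mu_f+o(1)$ in mean. Using (6),
$$\mathbb E\max_{j\le s\le n}\Big|\sum_{s<t\le n}(\eta'_t-\eta_t)\Big|=o(j). \tag{8}$$

*Step 3: the recursion must retain those increments.* Take $K=1$ and $\nu=f_0$. The law of a group is then the average of $f\otimes f_0$ and $f_0\otimes f$, so $I^{(1)}<I_f$ by strict convexity.

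Suppose that $S_s=0$ for some $s\in[j,n]$, and take the last such $s$. Then $S_n=T_n-T_s$, and (8) gives $S'_n\ge S_n-o_P(j)$. On this event, $S'_n-S_n-\rho_f\delta\ge cj-o_P(j)$. By Lemma A.5, the event has probability $o(1)$.

Apply this conclusion at a smaller scale $j_0$ with $R\ll j_0\ll j$. With probability tending to one,
$$S_n\le T_n+2Mj_0. \tag{9}$$

*Step 4: one test function cannot serve two changes.* Return to general $K$ and $\nu$. We have $S'_n\ge\sum_{t\le n}\eta'_t$ and $|S'_n-S_n|\le\sum_t|\eta'_t-\eta_t|=O(j)$. So (8) and (9) give
$$\mathbb E(S'_n-S_n)\ge\sum_{t\le j}\mathbb E(\eta'_t-\eta_t)-o(j).$$
Let $\bar g(x)$ be the mean of $g(x;\cdot)$ over an i.i.d. $f_0$ stack. By Step 1, each summand is $\int\bar g\,(\nu_K-f)+o(1)$. Lemma A.5 now yields
$$\int\bar g\,(\nu_K-f)\le I^{(K)}-I_f+o(1).$$

The function $\bar g$ does not depend on $f$, and $|\bar g|\le M$. Take distinct $f,\tilde f\in\mathcal F$, set $\nu=(f+\tilde f)/2$, and add the two inequalities. Passing to the limit along the sequence and then letting $K\to\infty$ gives
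$$0\le2\,\mathrm{KL}(\nu\|f_0)-I_f-I_{\tilde f}.$$
This contradicts strict convexity. ∎

### A.4 Proof of Theorem 4.4

By Theorem 4.3, it suffices to rule out a sequence with $A\to\infty$ and $R=o(w)$. Along such a sequence, $\rho_f\to1$ uniformly in $f$.

**Case (a).** Write $h=L_{f_1}-1$ and $I_m=I_{f_m}$. Call $m$ the *level* of an observation from $f_m$. Shrink $a$ so that $f_{-a}$ is also a density.

An observation of level $m\in[-a/2,1+a/2]$ can be drawn from $f_{1+a}$ with probability $(m+a)/(1+2a)$, and from $f_{-a}$ otherwise. Consider an unordered collection of between $w/2$ and $w$ independent observations of this kind. Its law is determined by that of the number $N$ drawn from $f_{1+a}$. This is a sum of independent Bernoulli variables with parameters bounded away from 0 and 1. It is therefore unimodal, with atoms $O(w^{-1/2})$ and variance $O(w)$. Two facts follow.

- **(F1)** Shifting $N$ by $o(\sqrt w)$ changes its law by $o(1)$ in total variation.
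- **(F2)** If the average level is $m+O(w^{-1/2})$, then events of vanishing probability for an i.i.d. $f_m$ collection also have vanishing probability for this one. Indeed, binomial atoms within $O(\sqrt w)$ of the mean have order $w^{-1/2}$.

Fix a small $\varepsilon\le a/4$, and let the post-change level be $\theta\in[1-\varepsilon,1]$. The stack at time $t$ has average level $m_t=\theta\min\{t-1,w\}/w$. Let $t_1$ be the first time that $m_t\ge1-2\varepsilon$.

*Step 1: the drift is positive after $t_1$.* Choose $R\ll r\ll w$. We claim that, uniformly in $t\ge t_1$,
$$\big|\mathbb E[\eta_t\mid\mathcal G_{t-3r-1}]-I_\theta\big|\le C(\theta-m_t)+e_t,\qquad\mathbb E|e_t|=o(1). \tag{10}$$
Put $m=m_t$. Changing the level of the scored observation from $\theta$ to $m$ costs at most $C(\theta-m)$. Generate each of the newest $3r$ stack entries by a fair choice between levels $m$ and $2\theta-m$. With probability tending to one, at least $r$ have level $m$.

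Averaging over the first $r$ of these gives $G_r$, defined with $f_m$, at a collection of average level $m+O_P(\sqrt r/w)$. By (F2) and Lemma A.4, this is $I_m+o_P(1)$. Since $|I_m-I_\theta|\le C(\theta-m)$ and all terms are bounded, (10) follows.

Choose $\varepsilon$ so that $2C\varepsilon<1/(2B)$. For fixed $K$, (6) and (10) give $T_t-T_{t_1}\ge(t-t_1)/(2B)-o_P(w)$ uniformly for $t_1\le t\le Kw$. By Lemma A.3(3), a later return below $T_{t_1}$ has probability at most $C/K+o(1)$. Letting $K\to\infty$,
$$S_n\le S_{t_1}+T_n-T_{t_1}+o_P(w). \tag{11}$$

*Step 2: expected increments depend on the time spent at each level.* Let $F(m,\theta)$ be the mean of $g$ when the scored observation has level $\theta$ and the stack has $N=\lfloor w(m+a)/(1+2a)\rfloor$. This function is bounded by $M$ and affine in $\theta$.

Suppose that the average level rises from $m'$ to $m''$ by $v/w$ per step, with $v>0$ fixed and $O(1)$ individual levels changing per step. Over that period,
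$$\sum_t\mathbb E\eta_t=\frac wv\int_{m'}^{m''}F(m,\theta)\,dm+o(w). \tag{12}$$
To see this, choose $t$ uniformly in a block of $l$ times, where $\sqrt w\ll l\ll w$. In law, $N$ is a part common to the block plus an independent sum of $O(l)$ Bernoulli variables. The latter is within $O_P(\sqrt l)$ of its mean, which is linear in $t$. By (F1), it may be replaced by a uniform integer in the range of those means. As $l\gg\sqrt w$, the common part may then be replaced by its rounded mean. Both replacements cost $o(1)$ in total variation. Summing over blocks gives (12).

*Step 3: reorder the departing observations.* Fix a small $\zeta\le\varepsilon/3$, and put $\alpha=\pm\zeta$ and $j=\lfloor\zeta w/\theta\rfloor$. Pair the observations $x_{t-w}$ for $t\in[t_1,t_1+j)$ with those for $t\in(w-j,w]$. All of them are pre-change. Put each pair in the order $(y,y')$ with probability $\{1+\alpha(h(y)-h(y'))\}/2$.

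The new pair has density $1+\alpha(h(y)-h(y'))$ with respect to $f_0\otimes f_0$. Its marginals have levels $\alpha$ and $-\alpha$, and its unordered law is unchanged. In Lemma A.5, $\mathbb E\delta\le C\zeta^3w$.

Only increments with $t_1<t\le w$ change. Each unordered stack still has the law of independent observations, with levels in $\{0,-\alpha,\theta\}$. The speed $v$ is $\theta-\alpha$ in the first period, $\theta+\alpha$ in the last, and $\theta$ between them.

Let $F_1(\theta)$ and $F_2(\theta)$ be the averages of $F(\cdot,\theta)$ over $[1-2\varepsilon,1-2\varepsilon+\zeta]$ and $[\theta-\zeta,\theta]$. By (11), (12) and $|S'_n-S_n|\le2Mw$,
$$\mathbb E(S'_n-S_n)\ge\frac{\alpha\zeta w}{\theta^2}\{F_1(\theta)-F_2(\theta)\}-C\zeta^3w-o(w).$$
Lemma A.5, used with both signs of $\alpha$, gives $|F_1(\theta)-F_2(\theta)|\le C\zeta+o(1)$. By (10) and (12), $F_2(\theta)=I_\theta+O(\zeta)+o(1)$. Hence
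$$|F_1(\theta)-I_\theta|\le C\zeta+o(1),\qquad\theta\in\{1-\varepsilon,\ 1-\varepsilon/2,\ 1\}.$$
But $F_1$ is affine and $I_\theta$ is strictly convex. This is a contradiction for small $\zeta$.

**Case (b).** Let $I^{\rm tr}<I_f$ be the KL divergence of the training part. Choose $a\in(0,1)$ with $(1+a)I^{\rm tr}<I_f$. Put $y=\varepsilon w$ for a small fixed $\varepsilon$. Let $\sigma_1$ and $\sigma_2$ be the first times that $\ell_t$ reaches $A'-y$ and $A'+ay$. Form $x'$ by replacing every testing part after $\sigma_1$ with a fresh pre-change one.

After $\sigma_1$, the process $\Lambda_t$ has drift $I^{\rm tr}$, while $\sigma_2-\sigma_1=(1+a)y/I_f+o_P(y)$. So, with probability tending to one, $\Lambda_t<A'$ for all $t\le\sigma_2$. By (4), $S'_{\sigma_2}\le A$ with probability tending to one. Then
$$S_{\sigma_2}\le A+M(\sigma_2-\sigma_1)^2/w\le A+C\varepsilon y .$$
Since $S_{\sigma_2}-S_\sigma$ has $L^2$ norm $O(y)$, Lemma A.3(1) gives
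$$\mathbb E_f(S_{\sigma_2}-S_\sigma)\le CR+C\varepsilon y+o(y).$$
By Lemma A.2, the left side is at least $\mathbb E_f(T_{\sigma_2}-T_\sigma)\ge\rho_fay-C$. For small $\varepsilon$, this contradicts $R=o(w)$. ∎

### A.5 The examples

**Proof of Corollary 5.1.** In the two exponential families, $\theta\mapsto L_\theta$ is bi-Lipschitz in both norms. So (E) holds with $p=0$ and $p'=1$. A two-point prior with spacing $c/\sqrt w$ is local, and Le Cam's bound [13, Chapter 2] gives $J_w\ge c/w$ for samples and for pairs.

Suppose that $\phi(x)$ has a density. For distinct nonzero $\theta,\theta'$, the functions $1$, $e^{\theta^\top\phi}$, $e^{\theta'^\top\phi}$ and $\phi_ie^{\theta^\top\phi}$ are linearly independent. Hence the smooth map $\theta\mapsto u_\theta$ is injective with injective derivative. Compactness gives (S). The finite-alphabet class has interior points in the simplex, so it satisfies Theorem 4.4(a).

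The Hölder class satisfies (E) with $p=p'=d/s$ [11, Theorem 2.7.1], and it satisfies Theorem 4.4(a) with $f_1=f_*$. Perturb $f_*$ on its constant subcube by the usual small mean-zero bumps with random signs. Assouad's lemma [13, Chapter 2] gives Bayes risk at least $cw^{-\beta}$. Every mixture $q$ of these densities satisfies
$$\mathrm{KL}(q\|f_0)=I_{f_*}+\mathrm{KL}(q\|f_*),\qquad\mathrm{KL}(q\|f_*)\le w^{-\beta},$$
if the bumps are small enough. So the prior is local. The same argument applies to pairs.

Now combine Lemma 3.1, Remark 4.1 and Theorems 4.2–4.4. The term $C\log A$ is absorbed because $Aw^{-\beta}\ge\log^2A$. ∎

**Proof of Proposition 5.2.** Here we do not rescale. If each $x_t$ is drawn from the current fitted density, the density process is $e^{T_t}$, and $T_t$ has drift at least $1/B$. Under this law, $\tau\le C(b+1)$ with probability at least $1/2$, and $T_\tau\le b+B$. Hence $\mathbb P_0(\tau\le C(b+1))\ge e^{-b-B}/2$.

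The first assertion of Lemma A.1 needs no bound on $g$, and it gives $b\ge A-C\log A$. So the procedure is admissible, and Theorem 4.3 supplies the term $A/w$. Lemma A.3(1) gives $S_\sigma\ge A-O_P(R)$.

Let $\theta$ be the center of the ball, and let $w\to\infty$. Put $Z_t=T_t-\ell_t$. Since $e^{Z_t}$ is a martingale under the post-change law, a union bound gives $Z_t-Z_s\le5\log A$ for all $s\le t\le A^2$, with probability tending to one.

For $w/2<t\le3w/4$, the stack average of $\phi$ is
$$\nabla\psi(0)+(t/w)\{\nabla\psi(\theta)-\nabla\psi(0)\}+o_P(1),$$
which is bounded away from $\nabla\psi(\theta)$. The likelihood equation therefore keeps the estimate away from $\theta$, and $Z$ falls by at least $cw$ over this period with probability tending to one. Also $\inf_s\ell_s=O_P(1)$, and $\ell_s\ge cw$ for all $s>w/2$ with probability tending to one. Treating $s\le w/2$ and $s>w/2$ separately,
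$$S_\sigma=\max_{s\le\sigma}\{\ell_\sigma-\ell_s+Z_\sigma-Z_s\}\le A-cw+O_P(\log A).$$
Comparing the two bounds on $S_\sigma$ gives $R\ge cw$. ∎
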